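# On the Round Complexity of Heterogeneous Federated Learning under Arbitrary Adaptive Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In heterogeneous Federated Learning (FL), each client trains a pruned copy of a shared model. Zhou, Lan, Venkataramani and Ding bounded the error of this scheme in terms of a minimum coverage index, up to a floor caused by pruning. We determine how far any choice of masks, local solver and aggregation rule can improve on it for high-dimensional quadratic costs. Suppose client $n$ holds a fraction $\beta_n\le 3/4$ of the parameters and takes $T$ local steps per round. With condition number $\kappa$, relative error $\varepsilon$ takes $\Theta(1+\sqrt\kappa\ln(1/\varepsilon)/A)$ rounds, where
$$A=\min\Big\{T,\ \sum_{k\ge2}\min\Big(1,\sum_n\beta_n^k\Big)\Big\}.$$
The lower bound covers all randomized algorithms with data-dependent masks, even with identical data and exact gradients. For $N$ clients of equal capacity $\beta$, a round is worth $\Theta(N\beta^2)$ dense gradient steps when $N\beta^2\le1$. For fixed $\beta$ and enough local steps, it is worth $(1+o(1))\log_{1/\beta}N$ steps.

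## 1 Introduction

Devices that cannot store a full model can still join FL by training a part of it, as in HeteroFL [3] and FedRolex [4]. Zhou et al. [1, 2] placed such methods in one framework, where masks may change with the client, the round and the current model. Their guarantee requires each parameter to lie in at least $\Gamma_{\min}\ge1$ local models. It bounds the average squared gradient norm over $Q$ rounds by terms of order $1/\sqrt{TQ}$ and $1/Q$, plus a floor proportional to the pruning-induced noise.

That guarantee concerns one aggregation rule. A better algorithm might remove the floor and still profit from many local steps, or from masks that follow the important parameters. With IID data the hope is reasonable, because one unpruned client could solve the whole problem in a single long round. To our knowledge, no earlier lower bound says what pruned clients can do.

We answer this question for quadratic costs. The minimizer of a random quadratic is a sum of nearly orthogonal contributions, one for each chain of parameters linked by the Hessian. Within a round, a chain can be followed only while it stays inside one local model. Progress therefore depends on how often two, three or more parameters are covered *together*, which $\Gamma_{\min}$ does not measure. The main work is to make this picture binding for algorithms that choose their masks from the data and combine gradients in arbitrary ways.

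Our contributions are as follows.

- We prove a lower bound for every algorithm with arbitrary adaptive pruning, in terms of the index $A$ above.
- We match it up to a universal constant, with no error floor, using masks chosen in advance.
- For many clients of equal capacity, we find the leading constant: a round is worth $(1+o(1))\log_{1/\beta}N$ dense steps.

## 2 Background

**FL with Pruned Local Models.** In round $q$ of the framework of [1], client $n$ receives $\theta_q\odot m_{q,n}$ for a mask $m_{q,n}\in\{0,1\}^d$. It takes $T$ gradient steps on the retained parameters. The server then averages each parameter over the clients that hold it. For $L$-smooth costs and masks with $\|\theta_q-\theta_q\odot m_{q,n}\|\le\delta\|\theta_q\|$, the floor in [1, Theorem 1] is
$$\frac{3L^2N\delta^2}{\Gamma_{\min}}\cdot\frac1Q\sum_q\mathbb E\|\theta_q\|^2 .$$

**Dense Gradient Steps.** Let $F(\theta)=\frac12\theta^\top H\theta-b^\top\theta$ with $\mu I\preceq H\preceq LI$ and $b\ne0$. Write
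$$\theta^*=H^{-1}b,\qquad \kappa=L/\mu>1,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
Starting from $0$, gradient descent with $k$ Chebyshev step sizes reaches a point $\theta$ with
$$\|\theta-\theta^*\|^2\le4\rho^{2k}\|\theta^*\|^2. \tag{1}$$
This rate is optimal [8], so dense steps are a natural unit of progress.

## 3 Related Work

**Convergence of Sub-model Training.** The analyses in [1, 2], FIARSE [5], and Deng, Qiao and Mahdavi [6] give upper bounds with a residual error. Shulgin and Richtárik [7] study quadratics and exhibit an irreducible bias of averaged subnetwork training. These results concern particular update rules and do not limit what other rules can achieve.

**Lower Bounds for Quadratics.** Simchowitz [9] and Braverman et al. [10] used random matrices to treat randomized algorithms. The closest result to ours is that of Dereziński, Epperly and Meyer [11], who show that $\Omega(\sqrt\kappa\ln(1/\varepsilon))$ dense matrix-vector products are necessary. Bounds on the number or depth [12] of dense queries do not depend on mask sizes. They also say nothing about rounds once $T$ is large.

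**Lower Bounds on Rounds.** Arjevani and Shamir [13] allow extensive local computation, but their hardness comes from differences between the local costs. Chen, Luo and Zhang [14] treat a fixed partition of the features with restricted communication. In our setting all clients have the same cost, masks overlap and adapt, and messages are unrestricted.

**Techniques We Borrow.** Gaussian conditioning comes from the analysis of approximate message passing [15, 16], a theory that also gives lower bounds for first-order methods [17]. The chain vectors in Lemma 3 follow Voiculescu's Fock-space description of Gaussian matrices [18]. Our aggregation rule is an anchored inclusion–exclusion decomposition [19]. The new ingredients are the reordering of clients in Lemma 3 and the control of data-dependent masks in Lemma 4.

## 4 Our Main Results

### 4.1 Arbitrary Algorithms under Adaptive Pruning

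We keep the way clients access the cost in [1] and leave everything else free. Client $n\in\{1,\dots,N\}$ has a capacity $\beta_n\in(0,1]$. A round has three stages.

1. Using all earlier observations, the server picks masks with $\|m_{q,n}\|_0\le\beta_nd$ and sends arbitrary messages.
2. Each client makes $T\ge1$ calls to the oracle $\theta\mapsto\nabla F_n(\theta\odot m_{q,n})\odot m_{q,n}$. A call may depend on all earlier rounds and on that client's own answers in this round.
3. All answers are sent to the server.

After $Q$ rounds the server outputs any vector $\hat\theta$. All rules are measurable and may use shared randomness.

### 4.2 Notations and Assumptions

**Assumption 1** (IID quadratic costs). *Every $F_n$ equals one quadratic $F$ as in Section 2, and gradients are exact.*

The minimax error in dimension $d$ is
$$\mathcal E_d(Q)=\inf_{\text{algorithms}}\ \sup_F\ \frac{\mathbb E\|\hat\theta-\theta^*\|^2}{\|\theta^*\|^2}.$$
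We let $d\to\infty$ with all other parameters fixed. Some condition of this kind is needed, since a client with $T>d$ can read its entire block of $H$.

Define
$$\Gamma_k=\sum_{n=1}^N\beta_n^k,\qquad A_\infty=\sum_{k\ge2}\min(1,\Gamma_k),\qquad A=\min(T,A_\infty).$$
At full capacity, $\Gamma_k$ is the expected number of local models that contain $k$ independently chosen parameters. In particular $\Gamma_{\min}\le\Gamma_1$. We call $A$ the *chain coverage index*.

### 4.3 Complexity Analysis

The proofs are in the Appendix.

**Theorem 1.** *Under Assumption 1, for all capacities and all $T,Q$,*
$$\liminf_{d\to\infty}\mathcal E_d(Q)\ge\rho^{2k},\qquad k=4+Q\min\{600A,\ A+2\}.$$

**Theorem 2.** *Under Assumption 1, suppose all $\beta_n\le3/4$ and $d$ is large. There is an integer $k\ge\max(0,\,AQ/612-2)$ and a deterministic algorithm, with masks fixed in advance, that computes $k$ dense gradient steps exactly in $Q$ rounds, for any prescribed step sizes. Hence $\mathcal E_d(Q)\le4\rho^{2k}$.*

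**Remark 1.** For $\kappa\ge2$ and $\varepsilon\le\min(1/2,\rho^{16})$, the two theorems give the round complexity
$$\Theta\Big(1+\frac{\sqrt\kappa\,\ln(1/\varepsilon)}{A}\Big)$$
with universal constants. Theorem 1 also applies to any larger problem class, including classes with noisy gradients or non-IID data.

**Remark 2.** Impact of adaptive masks. Theorem 1 permits magnitude pruning and every other online policy, while Theorem 2 uses none. In the worst case, adapting the masks saves at most a constant factor in rounds.

**Remark 3.** Impact of local steps. Raising $T$ beyond $A_\infty$ does not change $A$. If all $\beta_n\le3/4$ and $\Gamma_2\le1$, then $\Gamma_2\le A\le4\Gamma_2$. One local step is then as good as any number, up to a constant.

With many clients the leading constant can be identified.

**Theorem 3.** *Under Assumption 1, let all capacities equal a fixed $\beta\in(0,1)$. For every $T$,*
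$$\liminf_{d\to\infty}\mathcal E_d(Q)\ge\rho^{\,8+2Q\left(\log_{1/\beta}N+2+\frac1{1-\beta}\right)}.$$
*For large $N$, for $T\ge T_0(N,\beta)$ and for large $d$,*
$$\mathcal E_d(Q)\le4\rho^{\,2Q\left(\log_{1/\beta}N-O_\beta(\ln\ln N)\right)}.$$

The results can also be stated in the stationarity measure of [1].

**Corollary 4.** *Let all $\beta_n\le3/4$. Over common quadratic costs with $0\prec H\preceq LI$, the minimax value of $\mathbb E\|\nabla F(\hat\theta)\|^2/(L^2\|\theta^*\|^2)$ is $\Theta\big((1+AQ)^{-4}\big)$ for all large $d$.*

**Remark 4.** On these costs, the floor of [1] can thus be removed by changing the algorithm, and Corollary 4 gives the best rate that can replace it. Our upper bounds use Assumption 1, and we do not claim them for general smooth or noisy costs. Nor do we claim that $A$ is tight uniformly as the capacities approach 1.

## 5 Examples

The table gives exact values for clients of equal capacity.

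| $N$ | $\beta$ | Largest possible $\Gamma_{\min}$ | $A_\infty$ |
|---|---|---|---|
| 2 | 1/2 | 1 | 1 |
| 100 | 1/100 | 1 | 1/99 |
| 10,000 | 1/1000 | 10 | 10/999 |
| 16 | 1/2 | 8 | 4 |
| 1024 | 1/2 | 512 | 10 |

Splitting a model into $N$ equal shards keeps $\Gamma_{\min}=1$, but gives $A=1/(N-1)$. With $\beta=N^{-3/4}$, the attainable $\Gamma_{\min}$ tends to infinity while $A$ tends to zero. With $2^j$ half-size models, $\Gamma_{\min}$ can reach $2^{j-1}$, yet $A_\infty=j$. So the minimum coverage index does not determine the best achievable speed.

## 6 Conclusion

For high-dimensional IID quadratics, the chain coverage index determines the round complexity of FL with pruned clients. Better aggregation removes the error floor. Adaptive masks give at most a constant gain, and local steps give at most a gain logarithmic in the number of clients. Matching bounds with gradient noise or non-IID data are left for future work.

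## References

[1] H. Zhou, T. Lan, G. Venkataramani, W. Ding. On the convergence of heterogeneous federated learning with arbitrary adaptive online model pruning. arXiv:2201.11803.

[2] H. Zhou, T. Lan, G. Venkataramani, W. Ding. Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction. NeurIPS 2023.

[3] E. Diao, J. Ding, V. Tarokh. HeteroFL: Computation and communication efficient federated learning for heterogeneous clients. ICLR 2021.

[4] S. Alam, L. Liu, M. Yan, M. Zhang. FedRolex: Model-heterogeneous federated learning with rolling sub-model extraction. NeurIPS 2022.

[5] F. Wu et al. FIARSE: Model-heterogeneous federated learning via importance-aware submodel extraction. arXiv:2407.19389.

[6] Y. Deng, F. Qiao, M. Mahdavi. On the convergence and stability of distributed sub-model training. arXiv:2511.06132.

[7] E. Shulgin, P. Richtárik. Towards a better theoretical understanding of independent subnetwork training. arXiv:2306.16484.

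[8] A. Nemirovsky. Information-based complexity of linear operator equations. J. Complexity, 1992.

[9] M. Simchowitz. On the randomized complexity of minimizing a convex quadratic function. arXiv:1807.09386.

[10] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. arXiv:1911.02212.

[11] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

[12] B. Woodworth, J. Wang, A. Smith, B. McMahan, N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. arXiv:1805.10222.

[13] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. arXiv:1506.01900.

[14] Z. Chen, L. Luo, Z. Zhang. Communication lower bounds for distributed convex optimization: Partition data on features. arXiv:1612.00599.

[15] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.

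[16] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.

[17] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT 2020.

[18] D. Voiculescu. Limit laws for random matrices and free products. Invent. Math., 1991.

[19] F. Kuo, I. Sloan, G. Wasilkowski, H. Woźniakowski. On decompositions of multivariate functions. Math. Comp., 2010.

[20] G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices.* Cambridge, 2010.

## Appendix A. Proof of Theorem 1

### A.1 Problem summary and notations

**The hard instance.** Rescale so that $\mu=(1-\rho)^2$ and $L=(1+\rho)^2$. Fix $0<r<\rho$ and a unit vector $b$, and set
$$H=(1+r^2)I-rW.$$
Here $W$ is a GOE matrix, that is, a centered isotropic Gaussian on the symmetric matrices with variance $2/d$ in each Frobenius-unit direction. The only external fact we need is that $\|W\|\to2$ in probability [20]. It gives $\mu I\preceq H\preceq LI$ with probability tending to one.

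Let $P_S$ be the projector onto the coordinates in $S\subseteq[d]$. A *query* is a pair $(S,v)$, and its answer is $P_SWv$. It is *dense* if $S=[d]$. A client's oracle call can be computed from one query in which $S$ is the support of its mask and $v$ is supported on $S$.

**Experiments.** An *experiment* consists of steps $t=0,1,\dots$. Step $t$ asks a batch of $\mathcal F_t$-measurable queries, and $\mathcal F_{t+1}$ adds their answers to $\mathcal F_t$. The field $\mathcal F_0$ contains the algorithm's random seed and is independent of $W$. The numbers of steps and queries are bounded independently of $d$.

For a coordinate $i$, let $U_{i,t}$ be the span of the vectors $v$ in the queries $(S,v)$ asked before step $t$ with $i\in S$. Let $\Pi_{i,t}$ be its projector, and put $\Lambda_{i,t}=\Pi_{i,t+1}-\Pi_{i,t}$. Note that $\Pi_{i,t+1}$ is already $\mathcal F_t$-measurable. A bar denotes the average over $i$.

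Time $t$ is *clean* if all the spaces $U_{i,t}$ coincide. One step produces a clean time: repeat all earlier query vectors as dense queries.

**Asymptotics.** We write $X\approx Y$ if $\|X-Y\|\to0$ in probability, using the Frobenius norm for matrices. We write $X\lesssim Y$ if $(X-Y)_+\to0$ in probability. A vector or matrix is *bounded* if this norm is bounded in probability.

A bounded vector $z$ is *hidden* from $\mathcal F_t$ if $\langle z,u\rangle\approx0$ for every bounded $\mathcal F_t$-measurable $u$. In that case $\Pi z\approx0$ for every $\mathcal F_t$-measurable projector $\Pi$ of bounded rank.

### A.2 Lower bound analysis

The proof has four parts.

- Lemma 1 describes what one step reveals about $W$.
- Lemma 2 expresses the remaining error through a potential $\Phi_t$.
- Lemma 3 bounds the drop of $\Phi_t$ in one round, whatever the number of local steps.
- Lemma 4 bounds its drop over many rounds with small adaptive masks.

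**Lemma 1.** *In any experiment there are bounded $\mathcal F_{t+1}$-measurable matrices $B_t$ with the following properties, where $G_t=\sum_{s<t}B_s$.*

*(a) If $(S,v)$ was asked before step $t$ and $v$ is bounded, then $P_SWv\approx P_S(G_t+G_t^\top)v$.*

*(b) $KB_t\approx0$ for every bounded $\mathcal F_t$-measurable matrix or row vector $K$.*

*(c) For $\mathcal F_t$-measurable $S$, we have $B_tP_SB_t\approx0$ and $B_t^\top P_SB_t\approx\frac1d\sum_{i\in S}\Lambda_{i,t}$.*

*(d) For $\mathcal F_t$-measurable $\lambda,x$, the variable $\langle\lambda,B_tx\rangle$ is, given $\mathcal F_t$, a centered Gaussian with variance at most $\frac1d\sum_i\lambda_i^2\|\Lambda_{i,t}x\|^2$.*

*Proof.* Let $\mathcal L_t=\mathrm{span}\{e_iv^\top+ve_i^\top: i\in[d],\ v\in U_{i,t}\}$, and let $\widehat W_t$ be the projection of $W$ onto $\mathcal L_t$. Given $\mathcal F_t$, the answers of step $t$ are equivalent to $\widehat W_{t+1}$. Orthogonal components of an isotropic Gaussian are independent. By induction, $W-\widehat W_t$ is therefore, given $\mathcal F_t$, an isotropic Gaussian on $\mathcal L_t^\perp$ with variance $2/d$ per direction. Its membership in $\mathcal L_t^\perp$ also gives $P_SWv=P_S\widehat W_tv$ for every earlier query.

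Fix $t$. Partition $[d]$ into boundedly many regions $a$, according to membership in the sets queried up to and including step $t$. On a region, $\Lambda_{i,t}$ has a common value $\Lambda_a$. Let $V$ be spanned by the vectors $P_av$, over all regions and all query vectors so far. This space has bounded dimension, contains every $U_{i,t+1}$, and is invariant under each $P_a$. Hence $J_a=P_a(I-\Pi_V)$ is an orthogonal projector. Define
$$B_t=\sum_aJ_aW\Lambda_a=\sum_a\sum_{u,v}(u^\top Wv)\,uv^\top,$$
where $u$ and $v$ run over orthonormal bases of the ranges of $J_a$ and $\Lambda_a$.

We use the identity
$$\langle uv^\top+vu^\top,\ u'v'^\top+v'u'^\top\rangle=2\langle u,u'\rangle\langle v,v'\rangle+2\langle u,v'\rangle\langle v,u'\rangle .$$
Since $u\perp V$, it shows that the matrices $(uv^\top+vu^\top)/\sqrt2$ are orthonormal and orthogonal to $\mathcal L_t$. They span a subspace $\mathcal M\subseteq\mathcal L_{t+1}$. So the coefficients $u^\top Wv$ are $\mathcal F_{t+1}$-measurable, and given $\mathcal F_t$ they are independent $N(0,1/d)$. The projection of $W$ onto $\mathcal M$ is $B_t+B_t^\top$.

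For $i\in a$ we have $e_i=J_ae_i+\Pi_Ve_i$. Thus $\mathcal L_{t+1}$ lies in the sum of $\mathcal L_t$, $\mathcal M$ and the symmetric matrices supported on $V$. It follows that
$$\mathbb E\big[\|\widehat W_{t+1}-\widehat W_t-B_t-B_t^\top\|_F^2\,\big|\,\mathcal F_t\big]\le2(\dim V)^2/d.$$
Summing over the steps gives $\widehat W_t\approx G_t+G_t^\top$, which proves (a).

Next, $\mathbb E[\|KB_t\|_F^2\mid\mathcal F_t]\le(\dim V)\|K\|_F^2/d$. This proves (b), and with $K=I$ it shows that $B_t$ is bounded. Since $B_t=B_t\Pi_V$, part (b) gives $B_tP_SB_t\approx0$.

We also have $B_t^\top P_SB_t=\sum_a\Lambda_aWJ_aP_SJ_aW\Lambda_a$. The entries of the $a$th term have the form $g^\top J_aP_SJ_ag'/d$, for standard Gaussian vectors $g,g'$ that are equal on the diagonal and independent off it. Their variance is at most $2/d$, and $\mathrm{tr}(J_aP_SJ_a)=|S\cap a|-O(1)$. This proves (c).

Finally, the variance in (d) equals $\frac1d\sum_a\|J_a\lambda\|^2\|\Lambda_ax\|^2$, and $\|J_a\lambda\|\le\|P_a\lambda\|$. ∎

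Define an auxiliary sequence and two scalars by
$$x_0=b,\quad x_{t+1}=x_t+rB_tx_t,\qquad \Phi_t=\langle x_t,(I-\bar\Pi_t)x_t\rangle,\qquad \Delta_t=\langle x_t,\bar\Lambda_tx_t\rangle .$$
Then $\Phi_0=1$ and $0\le\Delta_t\le\Phi_t$. If step $t$ queries $x_t$ densely, then $\Delta_t=\Phi_t$.

**Lemma 2.** *In any experiment:*

*(i) $\|B_tx_t\|^2\approx\Delta_t$ and $\Phi_{t+1}\approx\Phi_t-(1-r^2)\Delta_t$. In particular $r^2\Phi_t\lesssim\Phi_{t+1}\lesssim\Phi_t$.*

*(ii) $\theta^*-x_t$ is hidden from $\mathcal F_t$, and $\|\theta^*-x_t\|^2\approx r^2\Phi_t/(1-r^2)$.*

*(iii) Every $\mathcal F_t$-measurable $\hat\theta$ satisfies $\|\hat\theta-\theta^*\|^2/\|\theta^*\|^2\gtrsim r^2\Phi_t$.*

*Proof.* By Lemma 1(b,c), $B_tx_t$ is hidden from $\mathcal F_t$ and has squared norm $\approx\Delta_t$. Also $\bar\Pi_{t+1}B_t\approx0$. Expanding the definition gives $\Phi_{t+1}\approx\Phi_t-\Delta_t+r^2\Delta_t$, which is (i).

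We next show that
$$rG_tx_t\approx x_t-b,\qquad G_t^\top x_t\approx r\bar\Pi_tx_t. \tag{2}$$
Both hold at $t=0$. Each of $G_tB_t$, $G_t^\top B_t$, $B_t^2$ and $B_t^\top x_t$ is $\approx0$. Therefore
$$G_{t+1}x_{t+1}\approx G_tx_t+B_tx_t,\qquad G_{t+1}^\top x_{t+1}\approx G_t^\top x_t+r\bar\Lambda_tx_t.$$
Together with $\bar\Pi_{t+1}x_t\approx\bar\Pi_{t+1}x_{t+1}$, this proves (2) by induction.

Now fix $t$ and $j$, and put $s=t+j$. Continue the experiment from time $t$ with dense queries of $x_t,\dots,x_s$. By (i), $\Phi_s\approx r^{2j}\Phi_t$. Lemma 1(a,b) gives $Wx_s\approx(G_s+G_s^\top+B_s)x_s$, so by (2),
$$Hx_s-b\approx r^2(I-\bar\Pi_s)x_s-rB_sx_s.$$
Since $0\preceq\bar\Pi_s\preceq I$, the right side has norm $\lesssim2\sqrt{\Phi_s}\lesssim2r^j$. Hence $\|\theta^*-x_s\|\lesssim2r^j/\mu$.

The increments from $x_t$ to $x_s$ are hidden from $\mathcal F_t$ and asymptotically orthogonal. Their squared norms are $\approx r^2\Phi_t,\dots,r^{2j}\Phi_t$. As $j$ is arbitrary, (ii) follows.

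At $t=0$, part (ii) gives $\|\theta^*\|^2\approx1/(1-r^2)$. If $u$ is a unit vector parallel to $\hat\theta-x_t$, then
$$\|\theta^*-\hat\theta\|^2\ge\|\theta^*-x_t\|^2-\langle\theta^*-x_t,u\rangle^2.$$
The last term is $\approx0$ by (ii), which proves (iii). ∎

**Lemma 3.** *Let time $s$ be clean. Run one round with $\mathcal F_s$-measurable masks in the next $T$ steps, ending at time $\tau$. Then $\Phi_\tau\gtrsim r^{2(1+A_\infty)}\Phi_s$.*

*Proof.* As in [1], group the coordinates into regions according to the set of clients that hold them. There are $2^N$ regions $a$, some possibly empty. Put $p_a=|a|/d$. For a word $w=a_1\cdots a_k$ of regions, put $p_w=\prod_jp_{a_j}$. Call $w$ *covered* if one client holds all its regions. A union bound over the clients gives
$$\sum_{|w|=k,\ w\text{ covered}}p_w\le c_k:=\min(1,\Gamma_k). \tag{3}$$
We compare the actual round with two other continuations from time $s$. All three use the same $W$.

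*Step 1: chain vectors.* Let $U$ be the common space at time $s$, and set $\zeta_\emptyset=(I-\Pi_U)x_s$. Then $\|\zeta_\emptyset\|^2=\Phi_s$. In the first continuation, step $s+k$ densely queries every $\zeta_w$ with $|w|=k$, and we define
$$\zeta_{wa}=P_aB_{s+k}\zeta_w.$$
All these times are clean, so we drop the index $i$.

For $|w|=k\ge1$, the vector $\zeta_w$ is hidden from $\mathcal F_{s+k-1}$, which determines $\Pi_{s+k}$. Thus $\Lambda_{s+k}\zeta_w\approx\zeta_w$. The same holds for $k=0$ by definition. Lemma 1(c) now gives
$$B_{s+k}^\top\zeta_{wa}\approx p_a\zeta_w. \tag{4}$$
Vectors of different word lengths are asymptotically orthogonal by Lemma 1(b). For equal lengths we use disjointness of the regions, (4) and induction. The result is
$$\langle\zeta_w,\zeta_{w'}\rangle\approx\mathbf 1[w=w']\,p_w\Phi_s. \tag{5}$$

The matrix $B_{s+k}$ vanishes on $U_{s+k}$. By induction, $x_{s+k}=x_s+\sum_{1\le|w|\le k}r^{|w|}\zeta_w$. Lemma 2(ii) at time $s+k$ and (5) then give
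$$\langle\theta^*-x_s,\zeta_w\rangle\approx r^kp_w\Phi_s\qquad(|w|=k\ge1). \tag{6}$$

Lemma 1(a–c) and (4) also yield
$$W\zeta_\emptyset\approx B_s\zeta_\emptyset+(G_s+G_s^\top)\zeta_\emptyset,\qquad W\zeta_{wa}\approx B_{s+|w|+1}\zeta_{wa}+p_a\zeta_w.$$
For a word $a_1\cdots a_k$, define $\eta_0=\zeta_\emptyset$ and
$$\eta_j=P_{a_j}(W\eta_{j-1}-h_j),\qquad h_1=(G_s+G_s^\top)\eta_0,\qquad h_j=p_{a_{j-1}}\eta_{j-2}\ \ (j\ge2).$$
Since the operator norm of $W$ tends to 2, induction gives
$$\eta_j\approx\zeta_{a_1\cdots a_j},\qquad\|\eta_j\|^2\approx p_{a_j}\|\eta_{j-1}\|^2. \tag{7}$$
The $\eta_j$ are functions of $W$ and $\mathcal F_s$, so we may study them in another continuation.

*Step 2: uncovered chains stay hidden.* Let $w=a_1\cdots a_k$ be uncovered. Let $\mathcal C_j$ be the set of clients that hold $a_1,\dots,a_{j-1}$ but not $a_j$. These sets partition the clients.

The second continuation proceeds for $j=1,\dots,k$. It runs all local steps of the clients in $\mathcal C_j$. Then, in a step $t_j$, it asks the single query $(a_j,\eta_{j-1})$, whose answer determines $\eta_j$. We mark the objects of this continuation with primes.

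Clients do not communicate within a round, so their answers are the same as in the actual round. Hence the actual field $\mathcal F_\tau$ is contained in $\mathcal F'_{t_k}$.

We show by induction that $\eta_j$ is hidden from $\mathcal F'_{t_j}$. The projector $\Pi'_{i,t_j}$ is the same for all $i\in a_j$, and the clients in $\mathcal C_j$ have not changed it. For $j=1$ it equals $\Pi_U$, which annihilates $\eta_0$. For $j\ge2$ it equals $\Pi'_{i,t_{j-1}+1}$, which is $\mathcal F'_{t_{j-1}}$-measurable, so the induction hypothesis applies. In both cases $\Pi'_{i,t_j}\eta_{j-1}\approx0$.

Put $\xi=B'_{t_j}\eta_{j-1}$, which is supported on $a_j$. Lemma 1(c) and (7) give
$$\|\xi\|^2\approx p_{a_j}\|\eta_{j-1}\|^2\approx\|\eta_j\|^2.$$
By Lemma 1(a,b), $\eta_j\approx\xi+z$ for a bounded $\mathcal F'_{t_j}$-measurable $z$, and $\xi$ is hidden from $\mathcal F'_{t_j}$. Thus $\|\eta_j\|^2\approx\|\xi\|^2+\|z\|^2$, which forces $z\approx0$. This completes the induction. In particular, $\zeta_w\approx\eta_k$ is hidden from $\mathcal F_\tau$.

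*Step 3: summing the hidden chains.* Fix $m$, and let $h=\sum r^{|w|}\zeta_w$, summed over the uncovered words of lengths $1,\dots,m$. Let $x_\tau$ refer to the actual round. Step 2, (5) and (6) give $\langle\theta^*-x_\tau,h\rangle\approx\|h\|^2$. By (3),
$$\|\theta^*-x_\tau\|^2\ge2\langle\theta^*-x_\tau,h\rangle-\|h\|^2\gtrsim\Phi_s\sum_{k=1}^mr^{2k}(1-c_k).$$
The sequence $c_k$ is nonincreasing, so there is a random $Z\in\{0,1,\dots,\infty\}$ with $\Pr(Z\ge k)=c_k$. Since $m$ is arbitrary, Lemma 2(ii) and Jensen's inequality give
$$\Phi_\tau\gtrsim\Phi_s(1-r^2)\sum_{k\ge1}r^{2(k-1)}\Pr(Z<k)=\Phi_s\,\mathbb E\,r^{2Z}\ge\Phi_s\,r^{2\mathbb EZ}.$$
Finally, $\mathbb EZ=\sum_{k\ge1}c_k\le1+A_\infty$. ∎

**Lemma 4.** *Let time $s$ be clean, and let step $s$ be the dense query of $x_s$. Suppose each query $(S,v)$ in steps $s+1,\dots,\tau-1$ has $v$ supported on $S$. Suppose also that the union of these squares $S\times S$ has at most $d^2/100$ elements. Then $\Phi_\tau\gtrsim r^4\Phi_s$.*

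*Proof.* Put $\varphi=r^2\Phi_s$. By Lemma 2(i), $\varphi\gtrsim r^{2s+2}$, so $\varphi$ is bounded away from zero with probability tending to one. Let $U$ be the common space at time $s+1$. It is $\mathcal F_s$-measurable and contains $x_s$.

Let $D_i$ be the union of the sets containing $i$ that are queried in steps $s+1,\dots,\tau-1$. Then
$$U_{i,\tau}\subseteq U+\mathbb R^{D_i},\qquad\sum_i|D_i|\le d^2/100. \tag{8}$$
For $s+1\le t\le\tau$, define
$$y_t=x_t-x_s,\qquad f_{i,t}=\sum_{j=s+1}^{t-1}\|\Lambda_{i,j}x_j\|^2.$$
Since $\bar f_t=\sum_{j=s+1}^{t-1}\Delta_j$, Lemma 2(i) gives
$$\|y_t\|^2\approx\varphi+r^2\bar f_t,\qquad\Phi_t\approx\varphi-(1-r^2)\bar f_t. \tag{9}$$
It therefore suffices to show $\bar f_\tau\lesssim\varphi$.

For $s+1\le j\le t'$, we have $\Lambda_{i,j}x_s=0$ and $\Lambda_{i,j}(y_{t'}-y_j)\approx0$. The second relation is uniform in $i$, because $\Lambda_{i,j}$ takes boundedly many values. For fixed $i$, the projectors $\Lambda_{i,j}$ are mutually orthogonal. Thus, uniformly in $i$,
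$$f_{i,t}\approx\|(\Pi_{i,t}-\Pi_U)y_{t'}\|^2\qquad\text{for }t'\in\{t-1,t\},\ t'\ge s+1. \tag{10}$$

Let $\nu$ be the largest $t\in[s+1,\tau]$ with $\max_if_{i,t}\le2\varphi$. The event $\{\nu>j\}$ belongs to $\mathcal F_j$, and $y_\nu=\sum_{j\ge s}\mathbf 1[\nu>j]\,rB_jx_j$. For $\mathcal F_s$-measurable $\lambda$, Lemma 1(d) shows that $\langle\lambda,y_\nu\rangle$ is a sum of conditionally Gaussian increments. Their total conditional variance is at most $r^2(\Phi_s+2\varphi)\|\lambda\|^2/d\le3\varphi\|\lambda\|^2/d$. The exponential martingale then gives
$$\mathbb E\big[e^{\langle\lambda,y_\nu\rangle}\,\big|\,\mathcal F_s\big]\le e^{3\varphi\|\lambda\|^2/(2d)}.$$

Let $E$ be an $\mathcal F_s$-measurable subspace. Take $\lambda=g\sqrt{d/(6\varphi)}$, with $g$ an independent standard Gaussian in $E$, and average over $g$. This yields
$$\mathbb E\Big[\exp\frac{d\|\Pi_Ey_\nu\|^2}{12\varphi}\,\Big|\,\mathcal F_s\Big]\le\mathbb E_g\,e^{\|g\|^2/4}=2^{\dim E/2}.$$
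Apply this to $E=U+\mathbb R^D$, and sum over all $D\subseteq[d]$ with weights $e^{-4|D|}$. The sum has conditional expectation at most
$$2^{\dim U/2}\big(1+\sqrt2e^{-4}\big)^d\le2^{\dim U/2}e^{0.026d}.$$
By Markov's inequality, it is at most $e^{0.03d}$ with probability tending to one. On that event,
$$\|\Pi_{U+\mathbb R^D}\,y_\nu\|^2\le\varphi\,(0.36+48|D|/d)\qquad\text{for all }D\subseteq[d].$$

This bound applies to the data-dependent sets $D_i$. Since $\nu$ takes boundedly many values, (9) and (10) hold at time $\nu$. Averaging over $i$ with (8) gives $\bar f_\nu\lesssim0.84\varphi$, and hence $\|y_\nu\|^2\lesssim1.84\varphi$.

On the event $\nu<\tau$, relation (10) now gives $\max_if_{i,\nu+1}\lesssim1.84\varphi$, while the definition of $\nu$ makes this maximum exceed $2\varphi$. So $\nu=\tau$ with probability tending to one, and $\bar f_\tau\lesssim\varphi$. ∎

**Proof of the main result.** Take any sequence of algorithms indexed by $d$. We embed it in three experiments. The algorithm ignores all added queries, so its output is the same in each. Write $\Phi$ for the final potential.

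1. Run the clients in parallel with no added queries. Lemma 2(i) gives $\Phi\gtrsim r^{2TQ}$.
2. Add a cleaning step before each round. Lemmas 2(i) and 3 give $\Phi\gtrsim r^{2(2+A_\infty)Q}$.
3. Suppose $\Gamma_2\le1/100$, so that $\Gamma_2\le A$. Split the rounds into at most $200\Gamma_2Q+1$ windows of at most $\lfloor1/(100\Gamma_2)\rfloor$ rounds. Before each window, add a cleaning step and then a dense query of the current $x_t$. The squares of one round have at most $\Gamma_2d^2$ elements, so Lemma 4 applies. Each window, with its added steps, multiplies the potential by at least $r^6$ asymptotically. Hence $\Phi\gtrsim r^{2(600AQ+3)}$.

We have $\min(T,2+A_\infty)\le A+2$. If $\Gamma_2>1/100$, then $A>1/100$ and $A+2\le600A$. In every case, Lemma 2(iii) gives
$$\|\hat\theta-\theta^*\|^2/\|\theta^*\|^2\gtrsim r^{2k},$$
with $k$ as in Theorem 1. The random cost satisfies Assumption 1 with probability tending to one. So the worst-case expected error is at least $r^{2k}-o(1)$. Letting $r\uparrow\rho$ proves Theorem 1. ∎

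## Appendix B. Proof of Theorems 2 and 3 and Corollary 4

We give one construction for small total capacity and one for large.

**Lemma 5.** *For large $d$, the server can learn $b$ in $\lceil16/\Gamma_2\rceil$ rounds. After that, it can compute any dense gradient in the same number of rounds, with $T=1$.*

*Proof.* Let $\sigma_n$ be the largest power of $1/2$ strictly below $\beta_n/2$, so that $\sigma_n\ge\beta_n/4$. In each round, give client $n$ a square of side $\sigma_n$. Over $\lceil16/\Gamma_2\rceil$ rounds, these squares have total area at least 1.

Place the squares in decreasing order of size on free dyadic cells of $[0,1)^2$. The free part is always a union of cells of the current size, so the unit square is eventually tiled.

Identify coordinate $i$ with the point $(i-1)/d$. A tile of client $n$ becomes a block $I\times J$ with $|I\cup J|\le2\sigma_nd+2\le\beta_nd$. With mask $I\cup J$, a call at $P_J\theta$ reveals $P_I(HP_J\theta-b)$. A sweep with $\theta=0$ gives $b$. Each later sweep gives all the vectors $P_IHP_J\theta$, and their sum is $H\theta$. ∎

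**Lemma 6.** *Partition the coordinates into blocks, and fix $\theta$ and step sizes $\gamma_1,\dots,\gamma_k$. For a set $X$ of blocks, let $\theta^X$ be the result of $k$ local gradient steps with mask $X$, started at $P_X\theta$. Then the vectors $\theta^X$ with $|X|\le k+1$ determine the result of $k$ dense steps from $\theta$.*

*Proof.* A local step maps $z$ to $P_X((I-\gamma_tH)z+\gamma_tb)$. So $\theta^X$ is a sum of products, each with between 1 and $k+1$ factors $P_X$. Expand $P_X=\sum_{a\in X}P_a$, and group the terms by the set $Y$ of blocks that occur:
$$\theta^X=\sum_{Y\subseteq X,\ |Y|\le k+1}g_Y.$$
The vector $g_Y$ does not depend on $X$. Möbius inversion gives $g_Y=\sum_{X\subseteq Y}(-1)^{|Y\setminus X|}\theta^X$. The dense result is $\sum_{|Y|\le k+1}g_Y$. ∎

**Proof of Theorem 2.** Let $k_0$ be the largest $k\ge0$ with $\Gamma_k\ge1$. Since $\Gamma_{k+1}\le\frac34\Gamma_k$,
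$$A_\infty\le4\Gamma_2,\qquad A_\infty\le\max(k_0-1,0)+4.$$

*Case $k_0\le33$.* Here $A\le36\min(1,\Gamma_2)$, and a sweep in Lemma 5 takes at most $17/\min(1,\Gamma_2)$ rounds. One sweep is used to learn $b$. So $Q$ rounds give at least $AQ/612-2$ dense steps.

*Case $k_0\ge34$.* Put $m=\lfloor k_0/17\rfloor\ge2$, and sort the capacities in decreasing order. Since $\sum_n1/(2n^2)<1\le\Gamma_{k_0}$, some $n$ has $\beta_n^{k_0}\ge1/(2n^2)$. Write $\beta=\beta_n$. Using $(4/3)^{7.5}>8>2\sqrt2\,e$, we get
$$n\ge\frac{\beta^{-8.5m}}{\sqrt2}\ge\frac{(8/\beta)^m}{\sqrt2}\ge(2e/\beta)^m.$$
Split the coordinates into $M=\lfloor m/\beta\rfloor+1\le2m/\beta$ nearly equal blocks. For large $d$, any $m$ blocks fit on each of the first $n$ clients. There are at most $(eM/m)^m\le n$ sets of at most $m$ blocks, so each set can have its own client.

By Lemma 6, one round gives $\min(T,m-1)$ dense steps. Since $A_\infty\le17m+19\le53(m-1)$, this is at least $A/53$.

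In both cases, the error bound follows from (1). ∎

**Proof of Theorem 3.** We have $A_\infty\le\log_{1/\beta}N+1/(1-\beta)$, so the lower bound follows from Theorem 1.

For the upper bound we use the standard random construction of a covering design. Take an integer $m\ge2/\beta$ and $M=m^2$ nearly equal blocks. Give each client an independent uniform set of $\lceil\beta M\rceil-1$ blocks, which fits for large $d$. It contains a given set of $m$ blocks with probability at least
$$(\beta-1/m)^m\ge4^{-1/\beta}\beta^m.$$
There are at most $m^{2m}$ sets of $m$ blocks. By a union bound, some assignment covers all of them whenever $N4^{-1/\beta}\beta^m>2m\ln m$. This permits $m=\log_{1/\beta}N-O_\beta(\ln\ln N)$.

A client can imitate any smaller mask by zeroing coordinates. With $T\ge m(em)^m$, it can therefore run $m-1$ steps on every set of at most $m$ of its blocks. Lemma 6 gives $m-1$ dense steps per round, and (1) completes the proof. ∎

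**Proof of Corollary 4.** For the lower bound, put $k=600AQ+4$ and $\sqrt\kappa=2k+1$. Then $\rho^{2k}=(k/(k+1))^{2k}\ge e^{-2}$. Since $\|\nabla F(\hat\theta)\|\ge(L/\kappa)\|\hat\theta-\theta^*\|$, Theorem 1 bounds the minimax value below by $e^{-2}(2k+1)^{-4}-o(1)$.

For the upper bound, take $k$ from Theorem 2, and let $C_{k+1}$ be the Chebyshev polynomial of degree $k+1$. The classical polynomial
$$p(\lambda)=\frac{L\,\big(1-C_{k+1}(1-2\lambda/L)\big)}{2(k+1)^2\lambda}$$
has degree $k$, satisfies $p(0)=1$, and has all its roots in $(0,L]$. Also $|\lambda p(\lambda)|\le L/(k+1)^2$ on $[0,L]$. Using the reciprocals of its roots as step sizes, starting from $0$, gives
$$\|\nabla F(\hat\theta)\|=\|Hp(H)\theta^*\|\le L\|\theta^*\|/(k+1)^2.$$
Since $k+1=\Omega(1+AQ)$, the two bounds match. ∎
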